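# No Fixed Screen of Shift Perturbations Identifies Every Smooth Gene Regulatory Drift from Stationary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Overexpression screens are used to learn gene regulatory dynamics from stationary distributions of cell states. The identifiability theorem for PerturbODE assumes that the score differences between these distributions span $\mathbb R^d$, which requires at least $d$ interventions for $d$ genes. We determine how far this guarantee extends for stochastic dynamics with $d\ge2$, bounded smooth regulation, linear decay, known isotropic noise and known shift interventions. For every finite screen, we construct a drift whose score differences all vanish on a ball holding 99% of the cells. Every signed network between distinct genes can be placed inside this ball without changing any observed distribution. Consequently, for a fixed finite set of doses, deciding whether one gene activates or represses another can require $\exp(\Omega(l^{1/13}))$ cells in a sigmoid model with $l$ modules and uniformly bounded Lipschitz constant. In contrast, $d$ interventions at a random dose almost surely identify any given smooth drift, and $d-1$ do not. Within the class of analytic drifts, the sharp number is $d-1$.

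## 1 Introduction

Single-cell sequencing destroys the cells that it measures. A perturbation screen therefore returns one distribution of cell states per intervention, and the gene regulatory network (GRN) must be inferred without trajectories. A single stationary distribution cannot reveal circulation that preserves it. Interventions are meant to expose this circulation.

PerturbODE (Lin et al., 2026) models overexpression as a constant shift of a shared drift. Its identifiability proof has two steps. The first shows that two drifts with the same stationary densities agree wherever the score differences $\nabla\log p_{c_i}-\nabla\log p_0$ span $\mathbb R^d$. The second recovers the network weights from the drift. Spanning on some open set is taken as a hypothesis.

The first step does not use the architecture. This suggests that a large enough screen should identify any smooth dynamics, and that sample size guarantees might hold uniformly in the number of gene modules. However, the densities are produced by the unknown drift, so the experimenter does not control whether their scores span.

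We settle these questions for the stochastic version of the model, with bounded regulation, linear decay, known shifts and known isotropic noise. We show that 1) every finite screen fails completely on a high-probability region for some smooth drift, 2) at fixed doses, sigmoid models can require a number of cells that is superpolynomial in the number of modules, 3) spanning on *some* open set is automatic for any $d$ linearly independent shifts, 4) with a random dose, exactly $d$ interventions are needed for almost sure identification of smooth drifts, and 5) exactly $d-1$ are needed when the true and competing drifts are analytic. The lower bounds are worst-case statements.

## 2 Related Work

**Causal learning through stationary diffusions.** Lorch et al. (2024) fit stochastic differential equations (SDEs) to interventional stationary data. For random linear drifts of rank $r$ with known decay, Zweig et al. (2025) show that $r$ shifts suffice and $r-2$ do not. They also recover a class of contractive two-layer drifts from order $r^2$ shifts in the small-noise limit. Schwank and Drton (2026) identify nonparametric drifts from one stationary density when the causal graph is known and acyclic.

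**Score rank conditions for snapshots.** For time-varying marginals, Nguyen and Malysheva (2026) relate the unidentified part of a drift to the rank of the score differences. For polynomial drifts and generic Gaussian marginals with known time derivatives, they find a sharp threshold of $d$ marginals. Their invisible field is a generalized cross product in the sense of Nambu (1973), a device that we also use. Yu and Li (2026) identify smooth SDEs from a continuum of marginals with a generic initial law.

**Non-vanishing Jacobians in inverse problems.** The closest analogues of our example come from hybrid imaging. Jin and Kazdan (1991) show that the rank of a harmonic map can drop on an open set. Alberti et al. (2016) construct, for prescribed boundary data, conductivities whose solutions have a critical point. Such a point degrades stability but need not destroy uniqueness. Alberti (2015; 2022) enforces non-vanishing constraints by analytic continuation in a frequency and by random boundary data. Our use of a random dose follows these ideas.

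**Key Limitations.** The identifiability results above need a parametric drift, a known graph, temporal data or an assumed rank condition. To our knowledge, it was not known whether any finite set of shifts identifies all smooth drifts. A negative answer needs degeneracy on an open set, for all the prescribed interventions at once.

## 3 Methods

### 3.1 SDE formulation for overexpression with shift intervention

Throughout, $d\ge2$. Let $\mathcal V$ be the class of drifts $v(x)=u(x)-Wx$, where the *regulation* $u:\mathbb R^d\to\mathbb R^d$ is bounded and $C^\infty$, and $W$ is positive diagonal. Let $\mathcal V_{\rm an}$ be the real-analytic drifts in $\mathcal V$. It contains the PerturbODE drifts with $l$ modules,
$$v(x)=A\,\sigma\big(\alpha\circ(Bx-\beta)\big)-Wx,\tag{1}$$
where $\sigma$ is the logistic function, $A,B^\top\in\mathbb R^{d\times l}$, $\alpha\in\mathbb R^l$ and $\beta\in(0,\infty)^l$.

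Under a known shift $c\in\mathbb R^d$, cells follow $dX_t=(v(X_t)+c)\,dt+\sqrt2\,d\Xi_t$, with $\Xi$ a standard Brownian motion. The stationary density $p_c=p_c^v$ solves
$$\Delta p_c=\nabla\cdot\big((v+c)p_c\big).\tag{2}$$
A *screen* with $R$ interventions is a set $\mathcal C=\{c_0=0,c_1,\dots,c_R\}$ of distinct shifts. It *identifies* $v$ in a class if no other drift in that class has the same densities for all $c\in\mathcal C$.

### 3.2 The role of noise

Lin et al. state their theorem without the Laplacian in (2). For drifts in $\mathcal V$, however, two noiseless conditions never have stationary probability laws with the same support. Such a support would be compact and invariant, in both time directions, under $v$ and under $v+c$. At a point of it maximizing $c\cdot x$, we would have $c\cdot v=c\cdot(v+c)=0$, so $c=0$.

Noise supplies positive densities and leaves their argument intact. The drifts $v$ and $v+w$ have the same data exactly when $\nabla\cdot(p_cw)=0$ for all $c\in\mathcal C$. Equivalently,
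$$\nabla\cdot(p_0w)=0,\qquad w\cdot(\nabla\log p_{c_i}-\nabla\log p_0)=0\quad(1\le i\le R).\tag{3}$$

### 3.3 Shielding a region from a screen

Our main construction has three stages. First, we surround a ball with thin, rapidly rotating shells. This makes every density nearly constant inside, by the classical averaging effect of fast incompressible flows (e.g., Berestycki et al., 2005).

Second, we cancel the remaining variation to first order with a source in an annulus, in the spirit of active cloaking (Guevara Vasquez et al., 2009). The difficulty is that a single change of drift must do this for $R+1$ different equations, with $R$ possibly far larger than $d$. We solve it by writing all corrections as derivatives of one scalar potential.

Third, we iterate on shrinking balls, as in Kolmogorov's (1954) Newton scheme. A Fisher information inequality makes the constants independent of the rotation speed, which allows the iteration to start.

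## 4 Results: Limits of Fixed Screens

Write $\mathbb B_r$ for the open ball of radius $r$ about the origin. All proofs are in the Appendix.

**Every finite screen has a blind region in which every network fits the data.**

**Theorem 1.** *Fix $d\ge2$, a decay matrix $W$, a finite screen $\mathcal C$ and $\eta\in(0,1)$. There are $v\in\mathcal V$, with $v+Wx$ compactly supported, and $\rho<1$ such that:*

1. *for every $c\in\mathcal C$, the density $p_c^v$ is constant on $\mathbb B_1$ and gives $\mathbb B_\rho$ probability greater than $1-\eta$;*
2. *for every $d\times d$ matrix $J$ of trace zero, some $v_J\in\mathcal V$ equals $Jx$ on $\mathbb B_\rho$, equals $v$ outside $\mathbb B_1$, and satisfies $p_c^{v_J}=p_c^v$ on $\mathbb R^d$ for every $c\in\mathcal C$.*

The off-diagonal entries of $J$ are arbitrary. The data therefore determine neither the presence, the direction nor the sign of any interaction between distinct genes on $\mathbb B_\rho$. The screen may contain every combination of genes at any finite list of doses.

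**Sigmoid models can need superpolynomially many cells.**

**Theorem 2.** *Let $D\subset\mathbb R$ be a finite set of doses containing $0$. There are $K,a,l_0>0$, depending only on $D$, such that for all $d\ge2$ and $l\ge l_0$ there are two drifts $v^\pm$ of the form (1), with $W=I$ and at most $l$ modules, for which:*

1. *both regulations are bounded by $K$ and are $K$-Lipschitz;*
2. *$\partial v_2^+/\partial x_1\ge1$ and $\partial v_2^-/\partial x_1\le-1$ on a set of probability at least $0.99$ under both models and every $c\in D^d$;*
3. *$\mathrm{TV}\big(p_c^{v^+},p_c^{v^-}\big)\le\exp(-a\,l^{1/13})$ for every $c\in D^d$.*

*A test that draws $N$ independent stationary cells, under shifts chosen adaptively from $D^d$, and errs with probability at most $1/3$ under both models must have $N\ge\frac13\exp(a\,l^{1/13})$.*

If $D\ne\{0\}$, both drifts satisfy the spanning hypothesis and are identified in $\mathcal V_{\rm an}$, by Theorems 3 and 5 below. Spanning alone thus gives no polynomial sample bound, even for an effect of constant size.

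## 5 Results: Sharp Intervention Counts

**The spanning hypothesis is automatic, and a random dose makes it hold densely.**

**Theorem 3.** *Let $v\in\mathcal V$ and let $c_1,\dots,c_d$ be linearly independent.*

1. *The score differences of $c_1,\dots,c_d$ span $\mathbb R^d$ on a nonempty open set.*
2. *For all $s\in\mathbb R$ outside a countable set, depending on $v$ and the $c_i$, the score differences of $sc_1,\dots,sc_d$ span on a dense open set. For such $s$, this screen identifies $v$ in $\mathcal V$.*

In particular, it suffices almost surely to overexpress each gene once, at a common dose drawn from any continuous distribution. Theorem 1 shows that no dose works for all drifts.

**For smooth drifts, $d$ interventions are necessary, even with adaptivity.**

**Theorem 4.** *Fix $W$. For every $S\ge1$ there is $v\in\mathcal V$, with decay $W$ and a control density that does not depend on $S$, such that no screen with at most $d-1$ interventions, one of which has norm in $[1/S,S]$, identifies $v$ in $\mathcal V$.*

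For any randomized adaptive design, the law of the first nonzero shift depends only on the control density. Taking $S$ large, a design with at most $d-1$ interventions therefore fails to identify this drift with probability arbitrarily close to one.

**Analyticity saves exactly one intervention and removes the need to randomize.**

**Theorem 5.** *Any $d-1$ linearly independent shifts, together with the control, identify every $v\in\mathcal V_{\rm an}$ in $\mathcal V_{\rm an}$. No screen with at most $d-2$ interventions identifies $v(x)=-Wx$ in $\mathcal V_{\rm an}$.*

## 6 Discussion

### 6.1 Identifiability

The flat densities in Theorem 1 are forced by its conclusion. If all score differences vanish on a ball, subtracting the equations (2) gives $c\cdot\nabla p_0=0$ there for each $c\in\mathcal C$. When the shifts span $\mathbb R^d$, the densities are then constant and $\nabla\cdot v=0$ on the ball. This also explains the trace condition.

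The example uses strong circulation that depends on the screen. We do not bound its strength or claim that it is biologically typical. Our results concern the drift as a function. The networks in Theorem 2 do not meet the full-rank condition that Lin et al. use to recover weights.

### 6.2 Extension to Other Data

We do not treat perfect interventions or time series. A perfect intervention changes the rotating shells themselves. Whether single-gene perfect interventions identify every smooth drift for $d\ge3$ is left open.

## 7 Conclusion

For shift interventions with known isotropic noise, the count of $d$ interventions behind PerturbODE's theorem is optimal for smooth drifts with bounded regulation and linear decay. It is attained at almost every dose, but no finite screen fixed in advance works for every such drift. For sigmoid models at fixed doses, the same obstruction gives a superpolynomial lower bound on the number of cells.

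## Impact Statement

This work is theoretical. It shows that a perfect fit to a large screen does not by itself validate an inferred regulatory edge.

## A Appendix

> **Notation.** We write $\omega=\min_jW_{jj}$, and $\partial^k$ for any partial derivative of order $k$. A function is *Gevrey-$s$* if $|\partial^kf|\le C^{k+1}k!^s$ for all $k$. Cutoff functions are always chosen Gevrey-2. Constants $C$ may change between occurrences.

### A.1 Preliminaries

We use four standard facts.

**(F1)** For $v\in\mathcal V$, equation (2) has exactly one solution among probability densities. It is smooth, positive and stationary for the SDE (Bogachev et al., 2015, Chapters 2–5).

**(F2) Harnack's inequality.** If $p>0$ solves $\Delta p=\nabla\cdot(bp)$ on a ball of radius $r$, then $\sup p\le C\inf p$ on the concentric ball of radius $\theta r$, for $\theta<1$. The constant depends only on $d$, $\theta$ and a bound on $r\sup|b|$ (Gilbarg and Trudinger, 2001, Chapter 8).

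**(F3) Fisher information inequality.** If $p,\tilde p$ are stationary for drifts $b,\tilde b\in\mathcal V$ with the same decay, then (Bogachev et al., 2018)
$$\int|\nabla\log(p/\tilde p)|^2\,p\le\int|b-\tilde b|^2\,p.$$

**(F4) Interior estimates.** If $\Delta h=c\cdot\nabla h$ on the ball of radius $\delta\le1$ about $x$, then $|h(x)|\le C\delta^{-d/2}\|h\|_{L^2}$ and $|\partial^kh(x)|\le(Ck/\delta)^k\sup|h|$ for $k\ge1$, with $C=C(d,|c|)$. The second bound follows by applying the gradient estimate on $k$ nested balls.

Let $\bar p(r)$ be the mean of $p_c^v$ over $\partial\mathbb B_r$. Integrating (2) over $\mathbb B_r$ shows that $\bar p'(r)$ is the spherical mean of $p_c^v\,(v+c)\cdot x/r$. Hence
$$\min_{|x|=r}\frac{(v+c)\cdot x}{r}\le(\log\bar p)'(r)\le\max_{|x|=r}\frac{(v+c)\cdot x}{r}.\tag{4}$$

### A.2 An Approximate Shield

Fix $0<\rho_1<\rho_2$. Let $\chi\ge0$ be a cutoff that is positive exactly on $(\rho_1,\rho_2)$. Let $\theta_2,\dots,\theta_d$ be nonzero 1-periodic cutoffs with disjoint supports. Put
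$$\Gamma_j(x)=x_1e_j-x_je_1,\qquad z_n(x)=n^2\chi(|x|)\sum_{j=2}^d\theta_j(n|x|)\,\Gamma_j(x).$$
Each $z_n$ is divergence-free and tangent to spheres about the origin.

**Lemma 6.** *Let $v_*\in\mathcal V$, $c^{(n)}\to c$, and $q_n=p^{v_*+z_n}_{c^{(n)}}$. Every subsequence of $(q_n)$ has a further subsequence converging locally uniformly in $\mathbb B_{\rho_1}$ to a solution $q$ of $\Delta q=\nabla\cdot((v_*+c)q)$. This limit is smooth and positive on the closed ball, and constant on its boundary.*

*Proof.* Take a compactly supported cutoff $\zeta$ equal to $1$ on $\mathbb B_{\rho_2+1}$. By (F2) and $\int q_n=1$, the $q_n$ are uniformly bounded on the support of $\nabla\zeta$. Test (2) against $\zeta^2q_n$. The term containing $z_n$ is $\frac12\int z_n\cdot\nabla(q_n^2)=0$, so
$$\|\nabla(\zeta q_n)\|_2^2\le C\|\zeta q_n\|_2^2+C.$$
Nash's inequality $\|f\|_2^2\le\epsilon\|\nabla f\|_2^2+C_\epsilon\|f\|_1^2$ now bounds $q_n$ in $H^1(\mathbb B_{\rho_2+1})$. Pass to a subsequence converging to some $q$, weakly in $H^1$ and strongly in $L^2$. Inside $\mathbb B_{\rho_1}$ we have $z_n=0$, so interior regularity gives local uniform convergence and the stated equation.

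Next test (2) against $\theta_j(n|x|)\varphi$, where $\varphi$ is smooth and compactly supported in the open shell. By the $H^1$ bound, the terms without $z_n$ are $O(n)$. Therefore
$$n^2\int\theta_j(n|x|)^2\,\chi\,q_n\,\Gamma_j\cdot\nabla\varphi=O(n).$$
The factor $\theta_j(n|x|)^2$ converges weak-$*$ to a positive constant. Hence $\int q\,\Gamma_j\cdot\nabla(\chi\varphi)=0$ for all $\varphi$. On the shell, $q$ is thus invariant under rotations of each $(x_1,x_j)$-plane. These generate $SO(d)$, so $q$ is radial there and has constant trace on $\partial\mathbb B_{\rho_1}$. Boundary regularity makes $q$ smooth on the closed ball.

Since $z_n\cdot x=0$, (4) gives $(\log\bar q_n)'\le C-\omega r$ for all $r$. Together with $\int q_n=1$, this gives $q_n(0)\ge1/C$, so $q>0$ in the open ball by (F2). Also $(\log\bar q_n)'\ge-C$ for $r\le\rho_1$, so the boundary constant is positive. ∎

### A.3 One Correction for All Interventions

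Fix a screen $\mathcal C$ and define the commuting operators
$$L_i=\Delta-c_i\cdot\nabla,\qquad Q_i=\prod_{j\ne i}L_j,\qquad P=\prod_{j=0}^RL_j.$$
Where the drift vanishes, (2) reads $L_ip_{c_i}=0$.

**Lemma 7.** *Let $1\le r\le2$ and $0<\delta\le1/3$. Suppose $L_ih_i=0$ and $|h_i|\le\epsilon$ on $\mathbb B_r$. Then there is $\phi_i$ on $\mathbb B_{r-\delta/2}$ with*
$$L_i\phi_i=0,\qquad\partial_1Q_i\phi_i=h_i,\qquad|\phi_i|\le C\epsilon\delta^{-R-1},$$
*where $C=C(d,\mathcal C)$.*

*Proof.* We first show that solutions have directional antiderivatives that are again solutions. Let $L_ih=0$ on $\mathbb B_{r'}$, with $r'\le2$, and let $e$ be a unit vector. Write $x=te+y$ with $y\perp e$, and set $H_0(t,y)=\int_0^th(\tau,y)\,d\tau$. Then $\partial_tL_iH_0=L_ih=0$. Evaluating at $t=0$ gives
$$L_iH_0=\partial_th(0,y)-(c_i\cdot e)\,h(0,y)=:m(y).$$
Put $\delta'=\delta/(2R+2)$. By (F4), $|m|\le C\sup|h|/\delta$ for $|y|\le r'-\delta'$. On this $(d-1)$-dimensional ball, solve $(\Delta_y-c_i\cdot\nabla_y)H_1=-m$ with zero boundary values. The maximum principle gives $\sup|H_1|\le C\sup|m|$. On $\mathbb B_{r'-\delta'}$, the function $H=H_0+H_1$ therefore satisfies
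$$L_iH=0,\qquad e\cdot\nabla H=h,\qquad|H|\le C\sup|h|/\delta.$$

On the kernel of $L_i$, the operator $L_j$ acts as $L_j-L_i=(c_i-c_j)\cdot\nabla$, and it preserves that kernel. So $\partial_1Q_i$ acts there as a product of $R+1$ nonzero directional derivatives. Apply the construction $R+1$ times. ∎

**Lemma 8.** *Fix $1<r_0<\rho_1\le2$ and put $M=3R+3$. There is $C_0=C_0(d,\mathcal C,r_0,\rho_1)\ge1$ with the following property. Let $\delta>0$ and $1+3\delta\le r\le r_0$. Let $v\in\mathcal V$ vanish on $\mathbb B_r$ and satisfy $|v|\le1$ on $\mathbb B_{\rho_1}$. Suppose that the functions*
$$h_i^v:=p^v_{c_i}/p^v_{c_i}(0)-1\qquad(0\le i\le R)$$
*are bounded by $\epsilon$ on $\mathbb B_r$, where $C_0\epsilon\delta^{-M}\le1/4$. Then there is a field $b$, supported in $\{r-2\delta\le|x|\le r-\delta\}$, such that*
$$|\partial^kb|\le C_0^{k+1}k!^2\,\epsilon\,\delta^{-M-k}\quad(k\ge0),\tag{5}$$
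$$|h_i^{v+b}|\le C_0\,\epsilon^2\,\delta^{-2M-d/2}\quad\text{on }\mathbb B_{r-3\delta}\quad(0\le i\le R).\tag{6}$$

The constant does not depend on $v$ outside $\mathbb B_{\rho_1}$.

*Proof.* Write $h_i=h_i^v$, take $\phi_i$ from Lemma 7, and put $\phi=\sum_i\phi_i$. For $j\neq i$, the product $Q_i$ contains $L_j$, so $Q_i\phi_j=0$. Hence
$$P\phi=0,\qquad\partial_1Q_i\phi=h_i\quad\text{for every }i.$$
Choose a cutoff $\zeta$ that equals $1$ on $\mathbb B_{r-2\delta}$, vanishes outside $\mathbb B_{r-\delta}$, and has $|\partial^k\zeta|\le C^{k+1}k!^2\delta^{-k}$. Define
$$b=-e_1\,P(\zeta\phi),\qquad g_i=\partial_1Q_i(\zeta\phi).$$
Then $L_ig_i=-\nabla\cdot b$ for every $i$. On $\mathbb B_{r-2\delta}$ we have $b=0$ and $g_i=h_i$.

The operator $P$ has order $2R+2$. Leibniz's rule and (F4), applied to each $\phi_i$, give (5). They also give $|h_i|+|g_i|\le C\epsilon\delta^{-M}\le1/4$ on $\mathbb B_r$, if $C_0$ is large enough.

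Put $\tilde p_i=1+h_i-g_i$ on $\mathbb R^d$. This function is positive and integrable, and equals $1$ on $\mathbb B_{r-2\delta}$. Since $v=0$ near the support of $g_i$,
$$\Delta\tilde p_i-\nabla\cdot\big((v+c_i)\tilde p_i\big)=-L_ig_i=\nabla\cdot b.$$
After normalization, $\tilde p_i$ is therefore stationary for the drift $v+c_i+b/\tilde p_i$. This drift differs from $v+c_i+b$ only on $\mathbb B_r$, and by at most
$$|b|\,|h_i-g_i|/\tilde p_i\le C\epsilon^2\delta^{-2M}.$$
Let $p=p_{c_i}^{v+b}$. By (F3),
$$\int_{\mathbb B_{r-2\delta}}\frac{|\nabla p|^2}{p}\le C\epsilon^4\delta^{-4M}\int_{\mathbb B_r}p.$$
Because $|v+b|\le2$ on $\mathbb B_{\rho_1}$, (F2) gives $1/C\le p/p(0)\le C$ on $\mathbb B_{r_0}$. Hence
$$\|\nabla h_i^{v+b}\|_{L^2(\mathbb B_{r-2\delta})}\le C\epsilon^2\delta^{-2M}.$$
On that ball, each component of this gradient lies in the kernel of $L_i$. Now (F4) and $h_i^{v+b}(0)=0$ give (6). ∎

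### A.4 Proof of Theorem 1

**Base drift.** Let $S=\max_i|c_i|$. Take $\kappa\in(0,1)$ small and $\lambda>S$ large, in terms of $d,S,\eta$ only. Put $\rho_1=1+\kappa$ and $\rho_2=1+2\kappa$. Let $v_*=-\vartheta(|x|)Wx$, where $\vartheta\ge0$ is Gevrey-2, vanishes on $[0,\rho_1]$, equals $1$ for large arguments, and satisfies $\omega r\vartheta(r)\ge\lambda$ for $r\ge\rho_2$.

**Iteration.** Put $\delta_j=2^{-j}\kappa/12$ and $r_j=1+6\delta_j$, so that $r_{j+1}=r_j-3\delta_j$. Choose $K\ge1$ with $C_0\delta_j^{-2M-d/2}\le K^{j+1}$ for all $j\ge0$, and set $\epsilon_j=K^{-j-2}4^{-2^j}$. Then
$$C_0\epsilon_j\delta_j^{-M}\le4^{-2^j},\qquad C_0\epsilon_j^2\delta_j^{-2M-d/2}\le\epsilon_{j+1}.\tag{7}$$

Apply Lemma 6 to $v_*$ and $c_i$. Every limit solves $L_iq=0$ with constant boundary values, so it is constant by the maximum principle. We can therefore fix $n$ such that $v^{(0)}=v_*+z_n$ has $|h_i^{v^{(0)}}|\le\epsilon_0$ on $\mathbb B_{r_0}$ for all $i$.

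Lemma 8 and (7) now give drifts $v^{(j+1)}=v^{(j)}+b_j$ with $|b_j|\le4^{-2^j}$, such that $v^{(j)}=0$ and $|h_i^{v^{(j)}}|\le\epsilon_j$ on $\mathbb B_{r_j}$. The condition $|v^{(j)}|\le1$ on $\mathbb B_{\rho_1}$ persists because $\sum_j4^{-2^j}<1$.

**The limit.** By (5), (7) and $2^{jk}\le k!\,e^{2^j}$,
$$\sum_j\sup|\partial^kb_j|\le(12C_0/\kappa)^k\,k!^3\sum_j(e/4)^{2^j}.$$
Thus $v=v^{(0)}+\sum_jb_j$ lies in $\mathcal V$ and vanishes on $\mathbb B_1$. Its regulation is compactly supported and Gevrey-3. By (F3),
$$\int\big|\nabla\log p^v_{c_i}-\nabla\log p^{v^{(j)}}_{c_i}\big|^2p^v_{c_i}\le\sup|v-v^{(j)}|^2\to0.$$
By (F4), $\nabla\log p_{c_i}^{v^{(j)}}\to0$ locally uniformly in $\mathbb B_1$. Hence each $p_{c_i}^v$ is constant on $\mathbb B_1$.

**Probability of the ball.** The radial component of $v+c_i$ is at most $1+S$ for $1\le|x|\le\rho_2$, and at most $S-\lambda$ beyond. By (4), the ratio of the mass outside $\mathbb B_1$ to the mass inside is at most
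$$d\,e^{2\kappa(1+S)}\left(\int_1^{\rho_2}r^{d-1}dr+\int_{\rho_2}^\infty r^{d-1}e^{-(\lambda-S)(r-\rho_2)}dr\right).$$
This is less than $\eta/2$ for small $\kappa$ and large $\lambda$. Taking $\rho$ close to $1$ proves part 1.

**Hidden networks.** Let $\zeta$ be a cutoff supported in $\mathbb B_1$ and equal to $1$ on $\mathbb B_\rho$. Define
$$w_i=\frac1d\sum_{j=1}^d\partial_j\Big(\zeta\,\big[(Jx)_ix_j-(Jx)_jx_i\big]\Big).$$
Antisymmetry gives $\nabla\cdot w=0$, and $\operatorname{tr}J=0$ gives $w=Jx$ on $\mathbb B_\rho$. Every $p_c^v$ with $c\in\mathcal C$ is constant near the support of $w$, so $\nabla\cdot(p_c^vw)=0$. By (F1), $v_J=v+w$ proves part 2. Its regulation is also compactly supported and Gevrey-3. ∎

### A.5 Dependence on the Shift

Fix $v=u-Wx\in\mathcal V$. Let $\gamma_c\propto\exp(-x^\top Wx/2+c\cdot x)$ be the stationary density for $u=0$. Equip $H=H^1(\gamma_0)$ with the inner product
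$$\langle h,\varphi\rangle=\int\nabla h\cdot\nabla\varphi\,\gamma_0+\int h\gamma_0\int\varphi\gamma_0.$$
Define $T_c:H\to H$ by $\langle T_ch,\varphi\rangle=\int h\,(u+c)\cdot\nabla\varphi\,\gamma_0$.

**Lemma 9.** *The operator $I-T_c$ is invertible, and $p_c=\gamma_0\,(I-T_c)^{-1}1$. For each $x$, the map $c\mapsto\nabla\log p_c(x)$ is real-analytic.*

*Proof.* The operator $T_c$ is compact because $H$ embeds compactly in $L^2(\gamma_0)$. For a constant $a$, the equation $(I-T_c)h=a$ says that $\int h\gamma_0=a$ and
$$\int\big(\nabla h-h(u+c)\big)\cdot\nabla\varphi\,\gamma_0=0\qquad(\varphi\in H).$$
The latter is the weak form of (2) for $h\gamma_0$. Testing with $h_+/(h_++\epsilon)$ gives
$$\|\nabla\log(1+h_+/\epsilon)\|_{L^2(\gamma_0)}\le\sup|u+c|.$$
If $\{h\le0\}$ has positive measure, Poincaré's inequality bounds $\log(1+h_+/\epsilon)$ in $L^2(\gamma_0)$ uniformly in $\epsilon$. This forces $h_+=0$. So $h$ does not change sign, and $a=0$ implies $h=0$. The Fredholm alternative gives invertibility, and (F1) identifies the solution for $a=1$.

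Since $T_c$ is affine in $c$, this solution extends holomorphically in $H$ to a complex neighborhood of each real $c$. Interior elliptic estimates bound the extension locally in every Sobolev norm, so it is holomorphic in $C^1_{\rm loc}$. Finally, $p_c(x)>0$ for real $c$. ∎

**Lemma 10.**

- *(a) $|\log(p_c/\gamma_c)(x)|\le C(1+|x|+|c|)$ for all $x,c$.*
- *(b) For fixed $c$, $s^{-1}\log\big(p_{sc}(x)/p_{sc}(0)\big)\to c\cdot x$ locally uniformly as $s\to\infty$.*
- *(c) For fixed $c$, $\log(p_c/p_0)(x)=c\cdot x+o(|x|)$ as $|x|\to\infty$.*

*Proof.* Put $\Lambda=1+|x|+|c|$, and let $E$ be the ball of radius $1/\Lambda$ about $x$. Let $(X_t)_{t\in\mathbb R}$ and $(Z_t)_{t\in\mathbb R}$ be stationary solutions with drifts $v+c$ and $c-Wx$, driven by the same noise, with $\Xi_0=0$. Variation of constants gives $|X_t-Z_t|\le\sup|u|/\omega$.

*Step 1: a Gaussian mixture.* Fix $t\in(0,1]$. Start from $X_0$, run the SDE with drift $c-Wx$ for time $t$, and let $\nu$ be the resulting density. Let $n_t$ be the Gaussian density of the accumulated noise, with covariance $\Sigma_t$. With $Y=\mathbb E[Z_t\mid Z_0]$,
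$$\gamma_c(x)=\mathbb E\,n_t(x-Y),\qquad\nu(x)=\mathbb E\,n_t\big(x-Y-e^{-Wt}(X_0-Z_0)\big).$$
The two integrands agree up to a factor $\exp(\pm C_t(1+|x-Y|))$. Under the probability weight $n_t(x-Y)/\gamma_c(x)$, the vector $x-Y$ is Gaussian, with mean $\Sigma_t(Wx-c)$ and covariance independent of $x$ and $c$. So $\psi=\log(\nu/\gamma_c)$ satisfies $|\psi|\le C_t\Lambda$.

A mixture of translates of $n_t$ has $\nabla^2\log\nu\succeq-\Sigma_t^{-1}$, so $\nabla^2\psi\succeq-C_tI$. Taylor's inequality, over a step of length $\sqrt\Lambda$ along $\nabla\psi$, then gives the second of the bounds
$$|\psi|\le C_t\Lambda,\qquad|\nabla\psi|\le C_t\sqrt\Lambda.\tag{8}$$

*Step 2: comparison with $p_c$.* The densities $p_c$ and $\nu$ are time-$t$ laws of diffusions with the same initial law and drifts differing by $u$. In either direction, the Girsanov density has $q$-th moment at most $\exp(q(q-1)\,t\sup|u|^2/4)$ for $q>1$. Put $a=-\log\int_Ep_c$ and $b=-\log\int_E\nu$. Hölder's inequality, in both directions, gives
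$$|a-b|\le\frac{b}{q-1}+\frac{q\,t\sup|u|^2}{4}.$$
By (8), $b\le C\Lambda^2+C_t\Lambda$, and $\log\nu$ oscillates by at most $C_t$ on $E$. By (F2), $\log p_c$ oscillates by at most $C$ on $E$. Choosing $q=1+\Lambda/\sqrt t$ gives
$$|\log p_c(x)-\log\nu(x)|\le C\sqrt t\,\Lambda+C_t,\tag{9}$$
with $C$ independent of $t$.

Part (a) follows from (8) and (9) with $t=1$. For $x$ in a bounded set and $s\ge1$, the same bounds give
$$\big|\log\big(p_{sc}(x)/p_{sc}(0)\big)-s\,c\cdot x\big|\le Cs\sqrt t+C_t\sqrt s.$$
Divide by $s$, let $s\to\infty$, and then let $t\to0$. This proves (b).

*Step 3: proof of (c).* Now let $X,Z$ be the stationary processes for the control, and fix $c$ and $T>0$. Put $\mathcal A=\{X_T\in E\}$. By Girsanov's theorem,
$$\frac{\int_Ep_c}{\int_Ep_0}=\mathbb E[e^{\Theta}\mid\mathcal A],\qquad\Theta=\log\frac{p_c}{p_0}(X_0)+\frac{c\cdot\Xi_T}{\sqrt2}-\frac{|c|^2T}{4}.$$
Gaussian regression on $Z_T$ gives
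$$Z_0=e^{-WT}Z_T+\xi_1,\qquad\Xi_T/\sqrt2=(I-e^{-WT})Z_T+\xi_2,$$
where $\xi=(\xi_1,\xi_2)$ is Gaussian and independent of $Z_T$. The event $\mathcal A$ is contained in $\mathcal A'=\{|Z_T-x|\le1+\sup|u|/\omega\}$. By (a), $\mathbb P(\mathcal A')\le e^{C\Lambda}\mathbb P(\mathcal A)$, and on $\mathcal A$ we have
$$|\Theta-c\cdot x|\le Ce^{-\omega T}|x|+C_T(1+|\xi|).$$
Since $\xi$ is independent of $\mathcal A'$, some $\epsilon=\epsilon_T>0$ satisfies $\mathbb E[e^{\epsilon|\xi|^2}\mid\mathcal A]\le2e^{C\Lambda}$. Using $C_T|\xi|\le\epsilon|\xi|^2/\sqrt\Lambda+C_T'\sqrt\Lambda$ and Jensen's inequality, we get
$$\big|\log\mathbb E[e^{\pm C_T|\xi|}\mid\mathcal A]\big|\le C_T''\sqrt\Lambda.$$
Together with (F2) on $E$, this yields
$$|\log(p_c/p_0)(x)-c\cdot x|\le Ce^{-\omega T}|x|+C_T\sqrt\Lambda.$$
Divide by $|x|$, let $|x|\to\infty$, and then let $T\to\infty$. ∎

### A.6 Proof of Theorem 2

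Apply Theorem 1 in dimension two, with $W=I$, $\mathcal C=D^2$, $\eta=0.005$ and $J=\pm2e_2e_1^\top$. Let $u$ be the regulation of either resulting drift. All constants below depend only on $D$, and $n$ is a large integer.

**Fourier approximation.** Since $u$ is compactly supported and Gevrey-3, its Fourier transform satisfies $|\hat u(\xi)|\le C\exp(-|\xi|^{1/3}/C)$. Periodization gives
$$u(x)=(2\pi n)^{-2}\sum_{\xi\in\mathbb Z^2/n}\hat u(\xi)\,e^{i\xi\cdot x}\qquad(|x|\le n).$$
The sum $n^{-2}\sum_\xi(1+|\xi|)|\hat u(\xi)|$ is bounded uniformly in $n$. For a large constant $C_1$, discarding the terms with $|\xi|>C_1n^3$ changes the series and its gradient by at most $Ce^{-n}$. This leaves $O(n^8)$ terms.

**Sigmoid approximation.** The function $m(t)=\sigma(t+\sqrt2)-\sigma(t-\sqrt2)$ satisfies $|m|+|m'|\le Ce^{-|t|}$, and $\hat m(\tau)=2\pi\sin(\sqrt2\tau)/\sinh(\pi\tau)$. Poisson summation gives
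$$\frac1n\sum_{j\in\mathbb Z}e^{ij/n}\,m(t-j/n)=\sum_{k\in\mathbb Z}\hat m(1+2\pi kn)\,e^{i(1+2\pi kn)t}.$$
Keep the terms $|j|\le2C_1n^5$ on the left and divide by $\hat m(1)\ne0$. The result $E_n$ and its derivative are bounded on $\mathbb R$, uniformly in $n$. For $|t|\le C_1n^4$, they are within $Ce^{-n}$ of $e^{it}$ and its derivative.

Replace each remaining $e^{i\xi\cdot x}$ by $E_n(\xi\cdot x)$ and take real parts. We obtain a network $u_n$ with $O(n^{13})$ units such that
$$\|u_n\|_{C^1(\mathbb R^2)}\le C,\qquad\|u_n-u\|_{C^1(\mathbb B_n)}\le Ce^{-n}.\tag{10}$$
Each unit is $\sigma(\xi\cdot x+\theta)$ with $\theta\ne0$. It has the form in (1) with $\beta=1$, $\alpha=-\theta$ and row $\xi^\top/\alpha$.

**Stationary densities.** Fix $c\in D^2$. Let $T,T_n$ be the operators of Lemma 9 for $u,u_n$, and let $h\gamma_0,h_n\gamma_0$ be the stationary densities. By (10), $|u_n-u|\le Ce^{-n}+C|x|/n$. The Gaussian inequality $\||x|\varphi\|_{L^2(\gamma_0)}\le C\|\varphi\|_H$ then gives $\|T_n-T\|\le C/n$. So $(I-T_n)^{-1}$ is uniformly bounded for large $n$, and
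$$\|h_n-h\|_H=\|(I-T_n)^{-1}(T_n-T)h\|_H\le C\|(u_n-u)h\|_{L^2(\gamma_0)}\le Ce^{-n}.$$
The last step uses (10) and $h\le e^{C(1+|x|)}$, from Lemma 10(a). Hence $\mathrm{TV}(h_n\gamma_0,h\gamma_0)\le Ce^{-n}$. The density $h\gamma_0$ is the same for both signs of $J$.

Give genes $3,\dots,d$ the drift $-x_j$. Under every shift they are independent of the first two genes, and they have the same law in both models. Taking $n$ proportional to $l^{1/13}$ proves parts 1–3, with the set $\{x_1^2+x_2^2<\rho^2\}$ in part 2.

Finally, couple the two experiments one cell at a time. Their transcripts differ with probability at most $N\exp(-al^{1/13})$. A test with both errors at most $1/3$ requires this probability to be at least $1/3$. ∎

### A.7 Proof of Theorem 3

By Lemma 10(c), the map $F=(\log(p_{c_i}/p_0))_{i=1}^d$ is an invertible linear map plus $o(|x|)$. It is proper and has degree $\pm1$, so it is onto. By Sard's theorem, its Jacobian is nonsingular at some point, and hence on an open set. This proves part 1.

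For part 2, let $F_s=(\log(p_{sc_i}/p_0))_{i=1}^d$ and fix a ball $U$. By Lemma 10(b), $(F_s-F_s(0))/s$ converges uniformly on $\overline U$ to an invertible linear map. For large $s$, degree theory shows that $F_s(U)$ contains an open set. Sard's theorem gives a point $x_U\in U$ with $\det DF_s(x_U)\ne0$ for one such $s$.

By Lemma 9, $s\mapsto\det DF_s(x_U)$ is analytic on $\mathbb R$, so it has countably many zeros. Exclude these zeros for all balls $U$ with rational center and radius. For each remaining $s$, the score differences span on a dense open set. By (3), any drift with the same data agrees with $v$ on that set, and hence everywhere. ∎

### A.8 Proofs of Theorems 4 and 5

For smooth functions $g_1,\dots,g_{d-1}$, define the field $N(g)$ by
$$N(g)\cdot\xi=\det(\nabla g_1,\dots,\nabla g_{d-1},\xi).$$
It is divergence-free and orthogonal to every $\nabla g_i$. It is nonzero exactly where these gradients are linearly independent.

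*Proof of Theorem 4.* Choose a smooth $\Phi$ equal to $|x|^2/2$ on $\mathbb B_2$ and to $x^\top Wx/2$ outside $\mathbb B_3$. Put $v=-\nabla\Phi+z_n$, with $\rho_1=1$ and $\rho_2=2$. The control density is $p_0\propto e^{-\Phi}$ for every $n$.

We claim that, for large $n$, the following holds for all $c$ with $1/S\le|c|\le S$: on some $\mathbb B_r$ with $r<1$, the ratio $p_c/p_0$ takes a value outside its range on $\partial\mathbb B_r$. Otherwise, take a subsequence of counterexamples whose shifts converge to some $c\neq0$, and apply Lemma 6. On every such ball, the limit $q/p_0$ lies between its boundary minimum and maximum. It is continuous on $\overline{\mathbb B}_1$ and equals a positive constant on $\partial\mathbb B_1$, so it is constant. Subtracting the equations for $q$ and $p_0$ gives $c\cdot\nabla p_0=0$ on $\mathbb B_1$, which is false.

Fix such an $n$, and take a screen with $R\le d-1$ and $1/S\le|c_1|\le S$. Put $f_i=p_{c_i}/p_0$, replacing $f_1$ by $-f_1$ if necessary. By the claim, for some $r$ and $t$ the set $V=\{x\in\mathbb B_r:f_1(x)>t\}$ is nonempty and has compact closure in $\mathbb B_r$. Let $k$ be the largest rank of $(\nabla f_i)_{i=1}^R$ on $V$.

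*Case $k=d-1$.* Choose a smooth $\psi$ that is nonzero exactly on $(t,\infty)$. Put $p_0w=\psi(f_1)N(f)$ on $\mathbb B_r$, and $w=0$ elsewhere.

*Case $k\le d-2$.* Take a point $x_*\in V$ of rank $k$. On a neighborhood of $x_*$, the gradients of $k$ of the $f_i$ are independent and span all the $\nabla f_i$. Complete these functions by linear ones to $g_1,\dots,g_{d-2}$, with independent gradients at $x_*$. Add a bump $g_{d-1}$, supported in that neighborhood, whose gradient at $x_*$ is independent of the others. Put $p_0w=N(g)$.

In both cases, $w$ is smooth, nonzero and compactly supported, and it satisfies (3). ∎

*Proof of Theorem 5.* Suppose that $v$ and $v+w$ lie in $\mathcal V_{\rm an}$ and have the same data. Let $F=(\log(p_{c_i}/p_0))_{i=1}^{d-1}$ and $N=N(F)$. Where $N\ne0$, (3) gives $p_0w=\mu N$ for a scalar function $\mu$ with $N\cdot\nabla\mu=0$. So $\mu$ is constant on each component of a regular level set of $F$.

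Let $\Pi$ be the hyperplane spanned by the shifts. By Lemma 10(c), $F|_\Pi$ is proper and has degree $\pm1$. Almost every $y\in\mathbb R^{d-1}$ is a regular value of both $F$ and $F|_\Pi$. For such $y$, the one-dimensional manifold $F^{-1}(y)$ crosses $\Pi$ transversally an odd number of times. A closed curve crosses $\Pi$ an even number of times, so some component is noncompact. Being closed in $\mathbb R^d$, this component has infinite length.

The coarea formula, Lemma 10(a) and the at most linear growth of $w$ give
$$\int_{\mathbb R^{d-1}}\int_{F^{-1}(y)}|\mu|\,d\mathcal H^1\,dy\le\int p_0|w|<\infty.$$
Hence, for almost every $y$, the field $w$ vanishes on a curve of infinite length in $F^{-1}(y)$. The coarea formula now gives $\int_{\{w=0\}}|N|=\infty$. The analytic field $w$ thus vanishes on a set of positive measure, so $w\equiv0$.

If $R\le d-2$, choose a nonzero antisymmetric matrix $\Omega$ with $\Omega c_i=0$ for all $i$. For $v=-Wx$ we have $p_c=\gamma_c$, so the score differences are the vectors $c_i$. The nonzero, bounded, analytic field $w=e^{-x^\top Wx}\,\Omega Wx$ is divergence-free and orthogonal to $Wx$ and to every $c_i$. It therefore satisfies (3). ∎
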